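# $f$-Domain-Adversarial Learning: Implicit Transport and the Choice of Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-adversarial training looks for a representation in which the source and target have the same distribution. There are many such representations, their target accuracies vary widely, and every $f$-divergence vanishes on all of them. We ask which one $f$-DAL (Acuna et al., 2021) selects, and whether the answer depends on the divergence. For unconstrained features, we show that training pairs target points with source points by optimal transport, up to a cubic error and the remaining misalignment. The bound is dimension-free and holds for any smooth discriminators, optimal or not. With optimal discriminators on the torus, we determine the exact orders. A shift of size $\varepsilon$ leaves an error of order $\varepsilon^3$ if the two domains move at the same rate, and of order $\varepsilon^2$ otherwise. Two divergences whose normalized generators first differ in the $j$-th derivative give pairings that differ at order $\varepsilon^{j+1}$, which is at most $\varepsilon^4$. Nevertheless, any two inequivalent analytic divergences make almost opposite predictions on some problem.

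## 1. Introduction

Unsupervised domain adaptation transfers a classifier from a labeled source domain to an unlabeled target domain. A widely used approach trains an encoder against a discriminator until the two feature distributions agree (Ganin et al., 2016). Acuna et al. (2021) extended it to general $f$-divergences and found that the choice of divergence changes the target accuracy.

Current theory does not explain this finding. The bounds of Ben-David et al. (2010) and Acuna et al. (2021), and the sharper bounds of Wang & Mao (2024), consist of a source risk, a discrepancy and an ideal joint risk $\lambda^*$. After successful training only $\lambda^*$ remains. It is evaluated in the learned representation, where it can be large (Shu et al., 2018; Zhao et al., 2019).

Since all divergences have the same zeros, the missing information lies in the training dynamics. Once the distributions agree, each target point shares its feature with a source point and inherits that point's label. We therefore ask: *which matching does $f$-DAL learn, and how does it depend on $f$?*

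**Contributions.** We answer both questions for unconstrained features. We bound the distance from the learned matching to optimal transport (Theorem 1). This gives a target risk bound whose unobservable term is fixed before training. We then show that the cubic order is sharp for every smooth, strictly curved divergence, and that it is lost as soon as the domains move at different rates (Theorem 2). Finally, we find the exact order at which two divergences disagree (Theorem 3) and classify the analytic divergences that always agree (Corollary 2).

## 2. Preliminaries

A pretrained encoder has mapped both domains into a feature space. This space is $\mathbb R^d$ in Section 3 and the torus $(\mathbb R/2\pi\mathbb Z)^d$, with normalized volume, in Section 4. The initial source and target feature distributions are $P$ and $Q$, with labeling functions $f_S$ and $f_T$. Optimal transport refers to the squared distance, $W_2$ is the associated metric, and $[A,B]=AB-BA$.

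**The $f$-DAL objective.** The encoder minimizes a source classification loss plus

$$\mathbb E_{\rm source}[T(z)]-\mathbb E_{\rm target}[\phi^*(T(z))], \tag{2.1}$$

where $\phi^*$ is the conjugate of the generator $\phi$, and the discriminator $T$ tries to maximize (2.1).

We call $\phi$ *admissible* if it is smooth on $(0,\infty)$, with $\phi(1)=0$ and $\phi''>0$. Then $(\phi^*)'(\phi'(x))=x$. Table 1 gives examples; total variation is not admissible. Two generators are *equivalent* if $\phi_2=c\phi_1+c'(x-1)$ with $c>0$.

**Table 1.** Admissible divergences. The function $G$ is defined in Section 4.1, here for equal rates.

| Divergence | $\phi''(x)$ | $G'(u)$, up to a factor | $\phi'''(1)/\phi''(1)$ |
|---|---|---|---|
| Pearson $\chi^2$ | $2$ | $(1+u)/(1-u)^2$ | $0$ |
| KL | $1/x$ | $1/(1-u)$ | $-1$ |
| Jensen–Shannon (JS) | $1/(x+x^2)$ | $1$ | $-3/2$ |
| Squared Hellinger | $x^{-3/2}/2$ | $(1-u^2)^{-1/2}$ | $-3/2$ |
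| Reverse KL | $1/x^2$ | $1/(1+u)$ | $-2$ |
| $\gamma$-weighted JS | $1/(x+\gamma x^2)$ | $1/(1+\gamma+(\gamma-1)u)$ | $-1-\gamma/(1+\gamma)$ |

**Unconstrained features.** As in Mixon et al. (2022), we let the feature of each example follow its own gradient. This idealizes a very flexible encoder whose source and target inputs are distinct, even where their features overlap. The classifier is also unconstrained. The source features will move by an invertible map, which does not change the least attainable source loss, so only (2.1) drives them.

**Definition 1 (matching).** Let $T_t$ be the discriminator at time $t\in[0,\tau]$, and put $U_t=\phi^*\circ T_t$. The source and target features move by the flows

$$\dot Y_t=-\nabla T_t(Y_t),\qquad \dot X_t=\nabla U_t(X_t),\qquad Y_0=X_0=\mathrm{id}. \tag{2.2}$$

The *matching* is $M=Y_\tau^{-1}\circ X_\tau$.

A final classifier $\hat h$ predicts $h=\hat h\circ Y_\tau$ on the source and $\hat h\circ X_\tau=h\circ M$ on the target. Its target risk is $R_T=Q(h\circ M\neq f_T)$.

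## 3. Matchings and Generalization Bounds

In this section the discriminators need not be optimal, and $P,Q$ are any distributions with finite second moments. We assume that $\tau<\infty$ and that $T_t,U_t$ have three spatial derivatives, continuous in $(t,z)$.

### 3.1 Measuring the twist of a training run

Optimal transport maps are gradients of convex functions, so their Jacobians are symmetric. The following quantity controls how far $M$ departs from this. Norms are suprema of operator norms.

**Definition 2 (twist).** With all integrals over $[0,\tau]$, set

$$\ell=\int(\|\nabla T_t\|+\|\nabla U_t\|)\,dt,\qquad \kappa=\int(\|\nabla^2T_t\|+\|\nabla^2U_t\|)\,dt,$$

$$\omega=\int\|\nabla^2(U_t-T_t)\|\,dt+\ell\int\|\nabla^3T_t\|\,dt,$$

where $\infty\cdot0=0$. We assume $\kappa<\infty$. The *twist* of the run is $\delta=(e^\kappa-1)\,\omega$.

The twist is cubic in the size of the discriminator. Indeed, $(\phi^*)'(\phi'(1))=1$, so up to a constant $U_t-T_t$ is of second order in $T_t-\phi'(1)$. If, for example, $\|T_t-\phi'(1)\|_{C^3}\le\varepsilon e^{-t}$ with $\varepsilon$ small, then $\delta\le C\varepsilon^3$, where $C$ depends only on the admissible $\phi$.

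**Lemma 1 (almost symmetric Jacobian).** *For every $x$, we have $\|DM(x)\|\le e^\kappa$, and there is a symmetric matrix $K\succeq e^{-\kappa}I$ with $\|DM(x)-K\|\le\delta$.*

The next lemma turns this local property into a global one. Let $\sigma^2$ be the trace of the covariance of $Q$.

**Lemma 2 (stability).** *Let $M$ be a $C^1$ diffeomorphism of $\mathbb R^d$. Suppose that everywhere $v^\top DM\,v\ge\mu|v|^2$ with $\mu>0$, $\|DM\|\le\Lambda$ and $\|DM-DM^\top\|\le c$. Then every optimal coupling $\pi$ of $x\sim Q$ and $y\sim P$ satisfies*

$$\|x-M^{-1}(y)\|_{L^2(\pi)}\le \frac{c\sigma}{\mu}+\sqrt{\frac\Lambda\mu}\;W_2(Q,M^{-1}_\#P).$$

### 3.2 Target risk of the learned representation

For $r>0$, let $R_S^r$ be the source margin risk: the probability under $y\sim P$ that $h(y')\ne f_S(y)$ for some $y'$ within distance $r$ of $y$.

**Theorem 1 (generalization bound).** *Suppose $\delta\le e^{-\kappa}/2$. Every optimal coupling $\pi$ of $Q$ and $P$ satisfies*

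$$\|M(x)-y\|_{L^2(\pi)}\le\mathcal E:=4e^{2\kappa}\sigma\delta+\sqrt2\,e^{3\kappa}\,W_2\big((X_\tau)_\#Q,(Y_\tau)_\#P\big).$$

*Let $\lambda_\pi=\pi(f_T(x)\neq f_S(y))$. For every final classifier and every $r>0$,*

$$R_T\le R_S^r+\mathcal E^2/r^2+\lambda_\pi .$$

The bound has the usual three terms, but $\lambda_\pi$ depends only on the initial features, so training cannot increase it. It vanishes when optimal transport preserves labels, which is the working assumption of Courty et al. (2017). The quantity $\mathcal E$ involves no labels, and its second term vanishes when training reaches invariance.

The shift need not be small. Moment matching corresponds to $\phi^*(t)=t$ and quadratic discriminators, so $\delta=0$ for every $\kappa$. By Lemma 1, $M$ is then affine with a symmetric positive definite linear part. If training equalizes the means and the (nonsingular) covariances, $M$ is therefore *exactly* the optimal map between the corresponding Gaussians, whatever path was taken.

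## 4. Training Dynamics

We now take the optimal discriminator $T_t=\phi'(p_t/q_t)$, where $p_t,q_t$ are the current feature densities on the torus. This is the setting of Proposition 1 of Acuna et al. (2021). We let $\tau=\infty$ and take a classifier with zero source risk, so that $h=f_S$.

### 4.1 What all divergences share

To compare training schemes, multiply the source and target velocities in (2.2) by rates $\alpha,\beta\ge0$ with $\alpha+\beta=2$. Then $f$-DAL has $\alpha=\beta=1$. Freezing the source, as in Tzeng et al. (2017), gives $\alpha=0$. Define

$$m=\frac{\beta p_0+\alpha q_0}{2},\qquad L=\frac1m\nabla\cdot(m\nabla\,\cdot\,),\qquad u_t=\frac{p_t-q_t}{2m},\qquad \psi_t=(-L)^{-1}u_t,$$

where $\psi_t$ has mean zero under $m$. Define $G$ by $G(0)=0$ and

$$G'(u)=\frac{2(1+\alpha u)}{(1-\beta u)^2}\;\phi''\!\left(\frac{1+\alpha u}{1-\beta u}\right).$$

**Proposition 1.** *Let $\phi$ be admissible and let $p_0,q_0$ be smooth and positive. The dynamics has a unique smooth solution, given by*

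$$p_t=m(1+\alpha u_t),\qquad q_t=m(1-\beta u_t),\qquad \partial_tu=LG(u). \tag{4.1}$$

*Both densities converge exponentially to $m$, both flows converge to diffeomorphisms, and $M_\#Q=P$. The time-integrated source and target fluxes are $-\alpha m\nabla\psi_0$ and $\beta m\nabla\psi_0$. If $d=1$, then $M$ does not depend on $\phi$.*

For shifts of any size, then, the divergence affects neither the final feature distribution nor the net mass that crosses any surface. It can only affect which individual points go where.

### 4.2 Revisiting optimal transport

Fix a smooth positive density $m$ and a smooth $\bar u$ with $\int\bar u\,m=0$, and take $u_0=\varepsilon\bar u$. We write $F=O(\varepsilon^i)$ if, for every $k$, $\|F\|_{C^k}\le C_k\varepsilon^i$ for all sufficiently small $\varepsilon$. Constants may depend on $m$, $\bar u$, the rates and the generators. Let $M_{\rm OT}$ be the optimal map from $Q$ to $P$. It differs from the identity at order $\varepsilon$.

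**Theorem 2 (exact order of the transport error).** *Let $\phi$ be admissible. Put $\nu=3$ if $\alpha=\beta$, and $\nu=2$ otherwise. Then*

$$M-M_{\rm OT}=O(\varepsilon^\nu).$$

*For $d\ge2$ and $m=1$, we have $\|M-M_{\rm OT}\|_{L^1}\ge c\,\varepsilon^\nu$ for some $c>0$ and all small $\varepsilon$, when*

$$\bar u=\cos z_1+\cos z_2\quad(\alpha=\beta),\qquad\quad \bar u=\cos z_1+2\cos(z_1+z_2)\quad(\alpha\neq\beta).$$

Each of the two flows deviates from a gradient map at second order. At equal rates the deviations coincide, and they cancel in the matching. No admissible divergence improves on the cubic order, and none compensates for unequal rates.

### 4.3 On the choice of divergence

From now on $\alpha=\beta=1$. Replacing $\phi$ by an equivalent generator only rescales time, so we normalize $\phi''(1)=1/2$.

**Theorem 3 (exact order of the dependence on $\phi$).** *Let $\phi_1,\phi_2$ be normalized admissible generators with matchings $M_1,M_2$. Suppose $j\ge3$ is the least order above two with $\phi_1^{(j)}(1)\ne\phi_2^{(j)}(1)$. Then*

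$$M_2-M_1=O(\varepsilon^{j+1}).$$

*For $d\ge2$, $m=1$ and $\bar u=\cos z_1+\cos z_2$,*

$$M_2-M_1=\varepsilon^{j+1}V+O(\varepsilon^{j+2}),$$

*where $V$ is the nonzero trigonometric polynomial field in (B.7).*

One family of problems thus separates all such pairs. By Table 1, Pearson $\chi^2$ and JS differ at order $\varepsilon^4$, as do any two values of $\gamma$. JS and squared Hellinger have $j=4$ and differ at order $\varepsilon^5$.

To pass to risks, call $f_S$ *regular* if the points whose $r$-ball contains two different labels have volume $O(r)$.

**Corollary 1 (target risk).** *Let $f_S$ be regular. If $f_T=f_S\circ M_{\rm OT}$, then $R_T=O(\varepsilon^3)$ for every admissible divergence. For arbitrary $f_T$, the risks under $\phi_1$ and $\phi_2$ differ by $O(\varepsilon^{j+1})$. For $d\geq2$, both orders are attained with labelings $f_S=\mathbf 1\{\sin(z_i-a)>0\}$, where $i$ and $a$ may depend on $\varepsilon$.*

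**Corollary 2 (classification).** *Let $d\ge2$ and let $\phi_1,\phi_2$ be admissible and real analytic. They give the same matching for all smooth positive densities if and only if they are equivalent. If they are not, then for every $a\in(0,1)$ there is a binary problem without label shift on which $\phi_1$ has target risk $0$ and $\phi_2$ has target risk at least $1-a$.*

In this last problem both runs have zero source risk and the same final feature distribution. Its labels alternate at scale $\varepsilon^{j+1}$. By Theorem 3, the two runs can disagree only within a distance of that order from a class boundary.

## 5. Related Work

**Theory.** Wang & Mao (2024) correct and sharpen the $f$-discrepancy bounds of Acuna et al. (2021). Those bounds assess a given representation and do not say which one training selects. The closest observation to our transport result is that of de Bézenac et al. (2019), who found empirically that CycleGAN favors maps of low transport cost. Corollary 2 is a dynamical counterpart of the universal equivalence theorem of Nguyen et al. (2009) for quantizer design.

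**Gradient flows and transport maps.** Particle flows of $f$-divergences toward a fixed distribution are standard (Gao et al., 2019). The Fokker–Planck flow map of Kim & Milman (2012) is numerically close to optimal transport (Khrulkov et al., 2023), but differs from it (Tanana, 2021; Lavenant & Santambrogio, 2022). First-order agreement between gradient velocities and optimal maps is classical (Ambrosio et al., 2008, Section 8.4). To our knowledge, the additional order gained by moving both domains and the exact dependence on $\phi$ are new.

**Techniques.** Lemma 2 adapts the convexity argument for stability of smooth optimal maps (Gigli, 2011; Manole et al., 2024) to maps with nonzero curl. The proof of Theorem 3 uses the vector fields of Moser (1965) and a standard curvature computation. The underlying geometry goes back to Otto (2001), and its holonomy is studied by Abdelgalil & Georgiou (2024, 2026). Gaining an order through symmetry is familiar from Strang (1968).

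## 6. Conclusions

With unconstrained features, $f$-DAL performs optimal transport up to a cubic error, and the divergence affects its predictions only from fourth order on. The sharp orders concern small smooth shifts on the torus. Theorem 1 needs no regularity of the distributions, but it needs smooth discriminators, so it excludes ReLU kinks and jumps between per-category heads. None of the results covers a finite encoder. They suggest that the gaps between divergences seen in practice come from large shifts, restricted networks or incomplete training.

## References

- Abdelgalil, M., Georgiou, T. The holonomy of optimal mass transport: the Gaussian-linear case, arXiv:2408.14707, 2024; the smooth case, arXiv:2608.15585, 2026.
- Acuna, D., Zhang, G., Law, M., Fidler, S. $f$-Domain-adversarial learning: theory and algorithms. ICML, 2021.
- Ambrosio, L., Gigli, N., Savaré, G. *Gradient Flows*, 2nd ed. Birkhäuser, 2008.
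- Ben-David, S., et al. A theory of learning from different domains. *Machine Learning*, 2010.
- Cordero-Erausquin, D. Sur le transport de mesures périodiques. *C. R. Acad. Sci.*, 1999.
- Courty, N., et al. Optimal transport for domain adaptation. *IEEE TPAMI*, 2017.
- de Bézenac, E., Ayed, I., Gallinari, P. Optimal unsupervised domain translation. arXiv:1906.01292, 2019.
- Ganin, Y., et al. Domain-adversarial training of neural networks. *JMLR*, 2016.
- Gao, Y., et al. Deep generative learning via variational gradient flow. ICML, 2019.
- Gigli, N. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinburgh Math. Soc.*, 2011.
- Khrulkov, V., et al. Understanding DDPM latent codes through optimal transport. ICLR, 2023.
- Kim, Y.-H., Milman, E. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
- Ladyzhenskaya, O., Solonnikov, V., Ural'tseva, N. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.
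- Lavenant, H., Santambrogio, F. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.
- Manole, T., et al. Plugin estimation of smooth optimal transport maps. *Ann. Statist.*, 2024.
- Mixon, D., Parshall, H., Pi, J. Neural collapse with unconstrained features. *Sampl. Theory Signal Process. Data Anal.*, 2022.
- Moser, J. On the volume elements on a manifold. *Trans. AMS*, 1965.
- Nguyen, X., Wainwright, M., Jordan, M. On surrogate loss functions and $f$-divergences. *Ann. Statist.*, 2009.
- Otto, F. The geometry of dissipative evolution equations. *Comm. PDE*, 2001.
- Shu, R., et al. A DIRT-T approach to unsupervised domain adaptation. ICLR, 2018.
- Strang, G. On the construction and comparison of difference schemes. *SIAM J. Numer. Anal.*, 1968.
- Tanana, A. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.*, 2021.
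- Taylor, M. *Partial Differential Equations III*, 2nd ed. Springer, 2011.
- Tzeng, E., et al. Adversarial discriminative domain adaptation. CVPR, 2017.
- Wang, Z., Mao, Y. On $f$-divergence principled domain adaptation: an improved framework. NeurIPS, 2024.
- Zhao, H., et al. On learning invariant representations for domain adaptation. ICML, 2019.

# Supplementary Material

## A. Standard facts

Besides elliptic regularity on the torus, we use three facts.

**(F1) Parabolic equations.** Let $G$ be smooth with $G'>0$ on a neighborhood of the range of a smooth $u_0$. Then $\partial_tu=LG(u)$ has a unique global smooth solution. It stays in $[\min u_0,\max u_0]$, and each derivative is bounded uniformly in time. This follows from the maximum principle and the Hölder and Schauder estimates (Ladyzhenskaya et al., 1968, Chapter V).

**(F2) Moser's inequality.** If $N$ is smooth near $0$ with $N(0)=N'(0)=0$, then $\|N(u)\|_{H^k}\le C_k\|u\|_\infty\|u\|_{H^k}$ for small $\|u\|_\infty$ (Taylor, 2011, Section 13.3).

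**(F3) Periodic transport.** If $\chi$ is smooth and periodic, $I+\nabla^2\chi\succ0$, and $\mathrm{id}+\nabla\chi$ pushes $Q$ to $P$, then it is the optimal map on the torus (Cordero-Erausquin, 1999).

## B. Proofs

### B.1 Proof of Lemma 1

Since $\kappa<\infty$, both flows are global diffeomorphisms. Fix $x$, and put $x_t=X_t(x)$ and $y_t=Y_t(M(x))$. These trajectories meet at time $\tau$, so $|x_t-y_t|\le\ell$. The symmetric matrices $A_t=\nabla^2U_t(x_t)$ and $B_t=\nabla^2T_t(y_t)$ therefore satisfy $\int\|A_t-B_t\|\,dt\le\omega$.

Let $J_t=DY_t(M(x))\,DM(x)\,DX_t(x)^{-1}$, so that $J_0=DM(x)$ and $J_\tau=I$. With $\bar A=(A+B)/2$,

$$-\dot J=BJ+JA=\bar AJ+J\bar A+\tfrac12[J-I,A-B].$$

Put $\kappa_t=\int_t^\tau(\|A\|+\|B\|)\le\kappa$. Grönwall's inequality gives $\|J_t\|\le e^{\kappa_t}$ and $\|J_t-I\|\le e^{\kappa_t}-1$.

Let $\dot\Gamma=\Gamma\bar A$ with $\Gamma_0=I$. Then $\|\Gamma_t^{\pm1}\|^2\le e^{\kappa_0-\kappa_t}$. Integrating the derivative of $\Gamma J\Gamma^\top$ gives

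$$DM(x)=\Gamma_\tau\Gamma_\tau^\top+\frac12\int_0^\tau\Gamma_t\,[J_t-I,A_t-B_t]\,\Gamma_t^\top\,dt. \tag{B.1}$$

Take $K=\Gamma_\tau\Gamma_\tau^\top\succeq e^{-\kappa}I$. The second term has norm at most

$$\int_0^\tau e^{\kappa_0-\kappa_t}(e^{\kappa_t}-1)\|A_t-B_t\|\,dt\le(e^\kappa-1)\omega.\qquad\square$$

### B.2 Proof of Lemma 2

Let $o$ be the mean of $Q$, and let $\Phi(x)$ be the line integral of $M$ along the segment from $o$ to $x$. Put

$$\mathcal B(x,x')=\Phi(x)-\Phi(x')-M(x')\cdot(x-x').$$

Apply Stokes' theorem to the triangle $o,x',x$. It shows that $\Phi(x)-\Phi(x')$ differs from the line integral of $M$ from $x'$ to $x$ by at most $c$ times the area, hence by at most $\frac c2|x-o||x-x'|$. The bounds on $DM$ then give

$$\mu|x-x'|^2-c|x-o||x-x'|\;\le\;2\mathcal B(x,x')\;\le\;\Lambda|x-x'|^2+c|x-o||x-x'|. \tag{B.2}$$

Draw $(x,y)\sim\pi$ and set $x'=M^{-1}(y)$. On the same probability space, choose $x''\sim Q$ optimally coupled with $x'$. Write $E=\|x-x'\|_{L^2}$ and $w=\|x''-x'\|_{L^2}=W_2(Q,M_\#^{-1}P)$. All expectations below are finite, because $M^{\pm1}$ are Lipschitz and $\Phi$ grows at most quadratically.

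The variables $x$ and $x''$ have the same law, and $\pi$ maximizes $\mathbb E[x\cdot y]$. Therefore

$$\mathbb E\,\mathcal B(x,x')-\mathbb E\,\mathcal B(x'',x')=\mathbb E[y\cdot(x''-x)]\le0 .$$

By (B.2) and Cauchy–Schwarz, $\mu E^2-c\sigma E\le\Lambda w^2+c\sigma w$. Put $a=c\sigma/(2\mu)$. Since $\Lambda\ge\mu$, we get $(E-a)^2\le(a+\sqrt{\Lambda/\mu}\,w)^2$, which gives the claim. $\square$

### B.3 Proof of Theorem 1

By Lemma 1, Lemma 2 applies with $\mu=e^{-\kappa}/2$, $\Lambda=e^\kappa$ and $c=2\delta$. Since $X_\tau^{-1}$ is $e^\kappa$-Lipschitz,

$$W_2(Q,M^{-1}_\#P)\le e^\kappa\, W_2\big((X_\tau)_\#Q,(Y_\tau)_\#P\big).$$

Also $|M(x)-y|\le e^\kappa|x-M^{-1}(y)|$. Together these give the first bound.

If $h(M(x))\ne f_T(x)$, then $f_T(x)\neq f_S(y)$, or $|M(x)-y|>r$, or $y$ is counted in $R_S^r$. A union bound under $\pi$ and Markov's inequality give the second bound. $\square$

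### B.4 Proof of Proposition 1

Since $(\phi^*)'(T)=p/q$, we have $q\nabla U=p\nabla T$. The continuity equations are therefore

$$\partial_tp=\alpha\nabla\cdot(p\nabla T),\qquad\partial_tq=-\beta\nabla\cdot(p\nabla T).$$

So $\beta p+\alpha q$ is constant in time. This gives the first two identities in (4.1). The chain rule gives $p\nabla T=m\nabla G(u)$, and hence the third.

By (F1), that equation has a unique solution, and the resulting densities stay positive. We have $\nabla\dot\psi=-\nabla G(u)$, so the source and target velocities are

$$v^+=\frac{\alpha\nabla\dot\psi}{1+\alpha u},\qquad v^-=\frac{-\beta\nabla\dot\psi}{1-\beta u}. \tag{B.3}$$

Their flows transport $p_0,q_0$ to $p_t,q_t$, by uniqueness for the continuity equation. This proves existence and uniqueness.

The function $u_t$ has mean zero under $m$, and

$$\frac{d}{dt}\int u^2m=-2\int G'(u)|\nabla u|^2m.$$

Poincaré's inequality gives exponential decay in $L^2$. Interpolation with the bounds in (F1) gives exponential decay in every $C^k$. The flows thus converge to diffeomorphisms pushing $P$ and $Q$ to $m$, so $M_\#Q=P$.

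Integrating $pv^+=\alpha m\nabla\dot\psi$ and $qv^-=-\beta m\nabla\dot\psi$ in time gives the fluxes. For $d=1$, lift to the line. The total target flux through $z$ equals $\int_{X_\infty^{-1}(z)}^zq_0$, so it determines $X_\infty^{-1}(z)$. The same holds for $Y_\infty$. $\square$

### B.5 Estimates for small shifts

Normalize $\phi''(1)=1/2$, so that $G'(0)=1$. Time-dependent $O(\cdot)$ bounds are uniform in $t$. We write $O_e(\varepsilon^i)$ when each $C^k$ bound has an additional factor $e^{-c_kt}$ with $c_k>0$.

**Lemma 3.** *We have $u_t=\varepsilon e^{tL}\bar u+O_e(\varepsilon^2)$. Suppose also that $G_2(u)-G_1(u)=cu^n+O(u^{n+1})$ with $n\geq2$, and let $\eta=\psi^{(2)}-\psi^{(1)}$. Then $\eta=O_e(\varepsilon^n)$ and*

$$\nabla\eta=-c\,\varepsilon^n\nabla\xi+O_e(\varepsilon^{n+1}),\qquad\text{where}\quad\dot\xi=L\xi+(e^{tL}\bar u)^n,\quad\xi_0=0.$$

*Proof.* Let $|F|_k=\|(-L)^{k/2}F\|_{L^2(m)}$. On mean-zero functions this is equivalent to the $H^k$ norm, and $|F|_{k+1}^2\ge\lambda_1|F|_k^2$, where $\lambda_1>0$ is the spectral gap. By (F1), $\|u_t\|_\infty\le C\varepsilon$. For small $\varepsilon$, (F2) then gives

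$$\tfrac12\tfrac{d}{dt}|u|_k^2\le-|u|_{k+1}^2+|u|_{k+1}\,|G(u)-u|_{k+1}\le-\tfrac12|u|^2_{k+1}.$$

By Sobolev embedding, $u=O_e(\varepsilon)$.

Next, suppose that $\dot\zeta=L(\zeta+a\zeta+F)$, with $\zeta_0=0$, $a=O(\varepsilon)$ and $F=O_e(\varepsilon^i)$. The same computation gives

$$\tfrac12\tfrac d{dt}|\zeta|_k^2\le-\tfrac12|\zeta|_{k+1}^2+|F|_{k+1}^2,$$

so $\zeta=O_e(\varepsilon^i)$. We apply this three times.

1. For $u-\varepsilon e^{tL}\bar u$, take $a=0$ and $F=G(u)-u=O_e(\varepsilon^2)$. This proves the first claim.
2. For $\zeta=u^{(2)}-u^{(1)}$, take $a=\int_0^1G_1'(u^{(1)}+s\zeta)\,ds-1$ and $F=(G_2-G_1)(u^{(2)})$. This gives $\zeta=O_e(\varepsilon^n)$.
3. The function $\zeta-c\varepsilon^nL\xi$ solves the equation with zero coefficient and forcing $a\zeta+F-c\varepsilon^n(e^{tL}\bar u)^n$, where $a,\zeta,F$ are as in step 2. This forcing is $O_e(\varepsilon^{n+1})$, so the function is too.

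Applying $(-L)^{-1}$ completes the proof. $\square$

### B.6 Proof of Theorem 2

**Upper bound.** By two Picard iterations, the flow of a field $v=O_e(\varepsilon)$ has limit

$$\mathrm{id}+\int_0^\infty v_t\,dt+\int_0^\infty Dv_t\Big(\int_0^tv_s\,ds\Big)dt+O(\varepsilon^3).$$

Put $a^\pm=\int_0^\infty v^\pm dt$ and $b=\int_0^\infty\nabla^2\dot\psi_t\,\nabla(\psi_t-\psi_0)\,dt=O(\varepsilon^2)$. By (B.3),

$$Y_\infty=\mathrm{id}+a^++\alpha^2b+O(\varepsilon^3),\qquad X_\infty=\mathrm{id}+a^-+\beta^2b+O(\varepsilon^3).$$

The fields $a^\pm$ are gradients of periodic functions, because $v^+=-\alpha\nabla T$ and $v^-=\beta\nabla U$. Moreover, $a^+=-\alpha\nabla\psi_0+O(\varepsilon^2)$ and $a^-=\beta\nabla\psi_0+O(\varepsilon^2)$.

Solving $Y_\infty\circ M=X_\infty$ gives first $M=\mathrm{id}+2\nabla\psi_0+O(\varepsilon^2)$, and then

$$M=\mathrm{id}+\nabla\chi+(\beta^2-\alpha^2)\,b+O(\varepsilon^3),\qquad \nabla\chi:=a^--a^++\alpha\nabla|\nabla\psi_0|^2. \tag{B.4}$$

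Here $\chi=O(\varepsilon)$ is periodic with mean zero. In particular, $M=\mathrm{id}+\nabla\chi+O(\varepsilon^\nu)$.

Let $\mathcal A_\varepsilon(\chi)=p_0(\mathrm{id}+\nabla\chi)\det(I+\nabla^2\chi)$. Since $p_0(M)\det DM=q_0$, we have $\mathcal A_\varepsilon(\chi)=q_0+O(\varepsilon^\nu)$.

The operator $\mathcal A_\varepsilon$ maps small mean-zero functions in $C^{k+2,1/2}$ to functions of integral one in $C^{k,1/2}$, and it is jointly $C^1$ in $(\varepsilon,\chi)$. Its derivative in $\chi$ at $(0,0)$ is $mL$, an isomorphism onto the functions of integral zero. By the inverse function theorem, $\mathcal A_\varepsilon$ has a local inverse on a fixed neighborhood of $m$, Lipschitz uniformly in small $\varepsilon$. Hence $\mathcal A_\varepsilon(\chi^*)=q_0$ for some $\chi^*=\chi+O(\varepsilon^\nu)$. By (F3), $M_{\rm OT}=\mathrm{id}+\nabla\chi^*$, which proves the upper bound.

**Reduction of the lower bounds.** It suffices to show that the $(1,2)$ entry of $DM-DM^\top$ equals $\varepsilon^\nu F$, up to a uniform error of order $\varepsilon^{\nu+1}$, for a fixed smooth $F\not\equiv0$. Indeed, $DM_{\rm OT}$ is symmetric. Multiplying that entry by $F$ and integrating by parts then gives

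$$\varepsilon^\nu\!\int F^2-C\varepsilon^{\nu+1}\le C\|M-M_{\rm OT}\|_{L^1}.$$

**Unequal rates.** Let $H_1,H_2$ be the Hessians of $\cos z_1$ and $\cos(z_1+z_2)$. By Lemma 3,

$$\psi_t=\varepsilon\big(e^{-t}\cos z_1+e^{-2t}\cos(z_1+z_2)\big)+O_e(\varepsilon^2).$$

This expansion can be differentiated in $t$, because $\nabla\dot\psi=-\nabla G(u)$. Therefore

$$\begin{aligned}Db-Db^\top&=\int_0^\infty[\nabla^2\dot\psi_t,\nabla^2(\psi_t-\psi_0)]\,dt\\&=\varepsilon^2[H_1,H_2]\int_0^\infty\big(e^{-t}(1-e^{-2t})-2e^{-2t}(1-e^{-t})\big)dt+O(\varepsilon^3).\end{aligned}$$

The integral equals $1/3$. By (B.4), we may take $F=\frac13(\beta^2-\alpha^2)\cos z_1\cos(z_1+z_2)$.

**Equal rates.** Identity (B.1) holds for the periodic lifts with $\tau=\infty$, since all coefficients decay exponentially. Here $u_t=\varepsilon e^{-t}\bar u+O_e(\varepsilon^2)$. Both $\nabla T$ and $\nabla U$ equal $\nabla u+O_e(\varepsilon^2)$, and

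$$\nabla(U-T)=\frac{2u\nabla G(u)}{1-u^2}=\nabla(u^2)+O_e(\varepsilon^3).$$

In the notation of Section B.1, with $\bar u$ and its derivatives evaluated at $x$, it follows that $\Gamma_t=I+O(\varepsilon)$ and

$$J_t-I=2\varepsilon e^{-t}\nabla^2\bar u+O(\varepsilon^2),\qquad x_t-y_t=-2\varepsilon e^{-t}\nabla\bar u+O(\varepsilon^2),$$

$$A_t-B_t=2\varepsilon^2e^{-2t}\big(\nabla\bar u\nabla\bar u^\top+\bar u\nabla^2\bar u-\nabla^3\bar u[\nabla\bar u]\big)+O_e(\varepsilon^3).$$

For $\bar u=\cos z_1+\cos z_2$, the matrices $\nabla^2\bar u$ and $\nabla^3\bar u[\nabla\bar u]$ are diagonal, so they commute. Thus (B.1) gives

$$DM-DM^\top=\tfrac43\varepsilon^3[\nabla^2\bar u,\nabla\bar u\nabla\bar u^\top]+O(\varepsilon^4).$$

We may take $F=\frac43(\cos z_2-\cos z_1)\sin z_1\sin z_2$. $\square$

### B.7 Proof of Theorem 3

Put $n=j-1\ge2$. The definition of $G$ gives

$$G_2-G_1=cu^n+O(u^{n+1}),\qquad c=\frac{2^n}{n!}\big(\phi_2^{(j)}(1)-\phi_1^{(j)}(1)\big)\ne0.$$

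Let $\eta$ be as in Lemma 3. It vanishes at $t=0$ and as $t\to\infty$.

**Interpolating between the two runs.** For $s\in[0,1]$, define

$$\psi=\psi^{(1)}+s\eta,\quad u=-L\psi,\quad\rho^\pm=m(1\pm u),\quad v^\pm=\frac{\pm\nabla\dot\psi}{1\pm u},\quad w^\pm=\frac{\pm\nabla\eta}{1\pm u}.$$

Let $F_t^\pm$ be the flow of $v^\pm$, and let $M^s=(F^+_\infty)^{-1}\circ F_\infty^-$. By (B.3), $M^s$ runs from $M_1$ to $M_2$. All estimates below are uniform in $s$. Exponential decay justifies differentiating the limits $F^\pm_\infty$ in $s$.

For either sign,

$$\partial_t\rho=-\nabla\cdot(\rho v),\qquad\partial_s\rho=-\nabla\cdot(\rho w),\qquad\partial_s(\rho v)=\partial_t(\rho w).$$

Let $\Omega=\partial_sv-\partial_tw+Dv\,w-Dw\,v$. The three identities give $\rho\,\Omega_i=\sum_l\partial_l\big(\rho(w_lv_i-v_lw_i)\big)$, that is,

$$\Omega^\pm_i=\frac1{m(1\pm u)}\sum_l\partial_l\Big(\frac m{1\pm u}\big(\partial_l\eta\,\partial_i\dot\psi-\partial_l\dot\psi\,\partial_i\eta\big)\Big). \tag{B.5}$$

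The vector $E_t=\partial_sF_t-w_t\circ F_t$ satisfies $\dot E=Dv(F)E+\Omega(F)$, with $E_0=0$ and $E_\infty=\partial_sF_\infty$. Put $Z_t=F_t\circ F_\infty^{-1}$. Variation of constants gives

$$\partial_sF_\infty\circ F_\infty^{-1}=\Xi:=\int_0^\infty(DZ_t)^{-1}\,\Omega_t\circ Z_t\,dt.$$

Differentiating $F^+_\infty\circ M^s=F^-_\infty$ now yields

$$DF_\infty^+(M^s)\,\partial_sM^s=(\Xi^--\Xi^+)\circ F^-_\infty. \tag{B.6}$$

**Upper bound.** By Lemma 3, the antisymmetric expression in (B.5) is $O_e(\varepsilon^{n+1})$. It is the same for both signs. The signs enter $\Xi^\pm$ only through $1\pm u=1+O(\varepsilon)$ and $Z_t^\pm=\mathrm{id}+O(\varepsilon)$. Hence $\Xi^--\Xi^+=O(\varepsilon^{n+2})$, and (B.6) gives

$$\partial_sM^s=\Xi^--\Xi^++O(\varepsilon^{n+3}).$$

Integrating over $s$ proves the upper bound.

**Leading term.** In the example only two coordinates move, so take $d=2$. Write $\nabla^\perp=(-\partial_2,\partial_1)$ and $\{a,b\}=\partial_1a\,\partial_2b-\partial_2a\,\partial_1b$. Put $g=\{\eta,\dot\psi\}$. Then (B.5) reads $\rho^\pm\Omega^\pm=\nabla^\perp\big(g/(1\pm u)\big)$.

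The map $Z_t$ pushes the uniform density to $\rho_t$, so $\rho_t(Z_t)\det DZ_t=1$. The formula for the inverse of a $2\times2$ matrix then gives

$$(DZ^\pm_t)^{-1}\,\Omega^\pm_t\circ Z^\pm_t=\nabla^\perp\Big(\frac g{1\pm u}\circ Z_t^\pm\Big).$$

We have $Z_t^\pm=\mathrm{id}\pm\nabla\psi_t+O(\varepsilon^2)$ and $u=-\Delta\psi$. The function in parentheses is therefore $g\pm\nabla\cdot(g\nabla\psi)+O_e(\varepsilon^{n+3})$, and

$$\Xi^--\Xi^+=-2\nabla^\perp\,\nabla\cdot\int_0^\infty g\,\nabla\psi\,dt+O(\varepsilon^{n+3}).$$

By Lemma 3,

$$\psi_t=\varepsilon e^{-t}\bar u+O_e(\varepsilon^2),\qquad g=c\,\varepsilon^{n+1}e^{-t}\{\xi,\bar u\}+O_e(\varepsilon^{n+2}),$$

where $\dot\xi=\Delta\xi+e^{-nt}\bar u^n$. Taking the Laplace transform gives $\int_0^\infty e^{-2t}\xi_t\,dt=(2-\Delta)^{-1}\bar u^n/(n+2)$. The claimed expansion thus holds with

$$V=-\frac{2c}{n+2}\,\nabla^\perp\,\nabla\cdot(\Theta\nabla\bar u),\qquad\Theta=\{(2-\Delta)^{-1}\bar u^n,\ \bar u\}. \tag{B.7}$$

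**The leading term is nonzero.** We compute the Fourier coefficient of $\nabla\cdot(\Theta\nabla\bar u)$ at $(n+1,1)$. The expression contains $n+2$ factors $\bar u$. To reach this frequency, each factor must contribute $e^{iz_1}/2$ or $e^{iz_2}/2$. So only the coefficients of $\Theta$ at $(n+1,0)$ and $(n,1)$ matter.

The first is zero, because $\{e^{inz_1},e^{iz_1}\}=0$. The second comes from the terms $2^{-n}e^{inz_1}$ and $2^{-n}n\,e^{i((n-1)z_1+z_2)}$ of $\bar u^n$:

$$\widehat\Theta(n,1)=\frac n{2^{n+1}}\Big(\frac1{(n-1)^2+3}-\frac1{n^2+2}\Big)=\frac{n(n-1)}{2^{n}\,((n-1)^2+3)(n^2+2)}>0.$$

The required coefficient is $-\frac{n+1}2\widehat\Theta(n,1)\ne0$. Hence $V\not\equiv0$. $\square$

### B.8 Proof of Corollary 1

Let $M,M'$ be two of the maps being compared. Both push $Q$ to $P$, whose density is bounded. Regularity of $f_S$ therefore gives

$$Q(f_S\circ M\neq f_S\circ M')\le C\|M-M'\|_\infty.$$

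The upper bounds now follow from Theorems 2 and 3.

For the lower bounds, choose $i\in\{1,\dots,d\}$ and $a\in[0,2\pi)$ uniformly. The labeling $\mathbf 1\{\sin(z_i-a)>0\}$ separates two nearby points $y,y'$ with probability $\|y-y'\|_1/(\pi d)$. Some choice of $i$ and $a$ thus has disagreement at least $\|M-M'\|_{L^1(Q)}/(\pi d)$. Apply this to the examples in Theorems 2 and 3, taking $f_T=f_S\circ M_1$ in the second case. $\square$

### B.9 Proof of Corollary 2

Equivalent generators give the same flows up to a change of time. If two analytic generators are inequivalent, then $j$ is finite after normalization, and Theorem 3 separates their matchings.

Take the example of Theorem 3. Its field $V$ is a nonzero trigonometric polynomial, so it is nonzero almost everywhere. Choose finitely many disjoint open cubes of total volume at least $1-a/4$, and vectors $V_i\ne0$ with $|V-V_i|\le a|V_i|/8$ on the $i$-th cube. On that cube put

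$$\theta_i(y)=\frac{V_i\cdot y}{\varepsilon^{j+1}|V_i|^2},\qquad f_S(y)=\lfloor\theta_i(y)\rfloor\bmod2 .$$

Set $f_S=0$ elsewhere, and let $f_T=f_S\circ M_1$. Then $\phi_1$ has zero target risk. There is no label shift, because $(M_1)_\#Q=P$.

Let $y=M_1(x)$ and $y'=M_2(x)$. Then $y\sim P$ and $y'=y+\varepsilon^{j+1}(V(y)+O(\varepsilon))$. Apart from an event of probability $a/4+o(1)$, both points lie in the same cube. In that case $|\theta_i(y')-\theta_i(y)-1|\le a/4$ for small $\varepsilon$. Their labels then differ unless $\theta_i(y)$ is within $a/4$ of an integer.

As $\varepsilon\to0$, the density of $P$ tends to $1$ and $\theta_i$ becomes equidistributed modulo one on its cube. The last exception therefore has probability at most $a/2+o(1)$. The risk of $\phi_2$ is at least $1-3a/4-o(1)$, which exceeds $1-a$ for small $\varepsilon$. $\square$
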